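# Almost Every Threshold of a Continuous Reinforcement-Learning Objective is PAC-learnable, up to an Exact Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman, and Carbin proved that uniformly continuous reinforcement-learning objectives are PAC-learnable. We determine how far their theorem extends to thresholds of such objectives, where the agent maximizes the probability that its score reaches a target. Thresholds are usually discontinuous.

Suppose that the first $H$ steps of a path determine its score up to $v_H$, with $Hv_H$ nonincreasing, and let $D=|S||A|(|S|-1)$. If $\sum_H H^{-3/2}v_H^{-1/D}$ diverges, then almost every target is PAC-learnable. If it converges, we construct such an objective whose range is an interval in which almost no target is PAC-learnable. For every rate $v$ with decay exponent $\alpha$, the largest possible Hausdorff dimension of the unlearnable targets is exactly $\min\{1,D/(2\alpha)\}$.

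As applications, almost every threshold of a reward-machine, LTL-in-the-limit, or geometric LTL objective is PAC-learnable with polynomially many samples.

## 1 Introduction

A reinforcement-learning agent interacts with a finite environment whose transition probabilities it does not know. An *objective* gives a score to each infinite path of states and actions. The objective is *PAC-learnable* if a number of samples fixed in advance suffices to find, with high probability, a policy whose expected score is nearly optimal.

**Continuous Objectives.** Yang, Littman, and Carbin (2023) showed that uniform continuity is sufficient for PAC-learnability. They also gave a learnable objective that is constant except on one path, and so is discontinuous. They conjectured that their condition covers most, and perhaps all, of the learnable objectives in the literature.

**Threshold Objectives.** Given an objective $\kappa$ and a *target* $\tau$, the *threshold objective* asks the agent to maximize the probability that $\kappa\ge\tau$. It has mostly been studied for discounted rewards in a known environment:

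- White (1993) and Wu and Lin (1999) developed its dynamic programming theory.
- Brázdil et al. (2013) and Randour, Raskin, and Sankur (2017) gave planning algorithms that allow some slack in the target.
- Bertrand et al. (2026) studied the probability that a discounted sum equals the target exactly.

**PAC-learnability of Threshold Objectives.** Discontinuity can make learning impossible, as it does for infinite-horizon linear temporal logic (LTL) objectives (Alur et al. 2021; Yang, Littman, and Carbin 2022). Yang (2025) treats non-computable objectives by relaxing the PAC requirement. Mortensen and Talebi (2026) classify the learnable objectives in a family of recursive risk measures. To our knowledge, no earlier result says which thresholds of a general continuous objective are learnable.

In a single environment, the optimal success probability is monotone in the target, so it jumps at only countably many targets. A learner, however, must succeed in a continuum of environments, and their jumps might fill an interval. We therefore ask: *How continuous must an objective be for its thresholds to be PAC-learnable?*

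**Our Approach.** We show that unlearnable targets are values of functions that are very flat on subsets of the space of environments. The question then resembles the theorem of Sard (1942) on critical values and the counterexample of Whitney (1935). A covering argument in the manner of Yomdin (1983) bounds the dimension of these targets. It uses the familiar fact that $H$ observations distinguish about $H^{D/2}$ models with $D$ parameters (Rissanen 1984).

Covering does not settle the borderline. There we prove a Sard-type lemma with an integral test, which extends the borderline flatness treated by Bates (1993). For the matching lower bound, we construct an objective that estimates the environment along the path and writes the estimate into the digits of its score.

**Contributions.**

- We give an exact test on the modulus of continuity for almost every target to be learnable (Theorem 1).
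- We determine the largest Hausdorff dimension of the unlearnable targets for every modulus (Theorem 2). For environment-generic objectives, the dividing line is superpolynomial decay (Corollary 3).
- We prove polynomial sample complexity at almost every target for the three objectives analyzed by Yang, Littman, and Carbin (2023) (Propositions 8 and 9).

## 2 Reinforcement Learning and Threshold Objectives

This section fixes notation. The framework is that of Yang, Littman, and Carbin (2023).

### 2.1 Markov Processes

A Markov decision process (MDP) $\mathcal M=(S,A,P,s_0)$ has finite sets of states and actions, transition probabilities $P(s'\mid s,a)$, and an initial state. Policies may be randomized and history dependent. An MDP and a policy induce a distribution on paths $(s_0,a_0)(s_1,a_1)\cdots$.

With one state or one action there is nothing to learn, so we assume $|S|,|A|\ge2$. The number of free transition probabilities is
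$$D=|S||A|(|S|-1)\ge4 .$$

### 2.2 Objectives

An *environment-specific* objective is a bounded measurable function $\kappa:(S\times A)^\omega\to\mathbb R$. A policy is *$\epsilon$-optimal* if its expected score is within $\epsilon$ of the supremum over policies.

An *environment-generic* objective is a bounded measurable function $\xi:F^\omega\to\mathbb R$, where $F$ is a countable set of features. Each labeling $S\times A\to F$ induces from $\xi$ an environment-specific objective.

**Definition (Rate).** A *rate* is a positive nonincreasing sequence $v=(v_H)_{H\ge1}$ that tends to zero. An objective *has rate $v$* if any two paths with a common prefix of length $H$ have scores within $v_H$. The *exponent* of $v$ is
$$\alpha(v)=\limsup_{H\to\infty}\frac{\log(1/v_H)}{\log H}\in[0,\infty].$$

An objective is uniformly continuous exactly when it has a rate. Labelings preserve rates.

### 2.3 Learnability of Objectives

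A learner samples transitions by acting from its current state or resetting to $s_0$. It then outputs a policy. It knows $S$, $A$, $s_0$, and the objective, but not $P$.

**Definition (PAC-learnable).** An objective $\kappa$ is *PAC-learnable* if, for all $\epsilon,\delta>0$, there are a number $N$ and a learner such that, for every $P$, the learner takes at most $N$ samples and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. An environment-generic objective is PAC-learnable if all objectives that it induces are.

This is the information-theoretic setting. Our lower bounds also hold for randomized learners that may sample any state-action pair at will.

**Definition (Unlearnable Targets).** For an objective $\kappa$ of either kind, let
$$U(\kappa)=\{\tau\in\mathbb R:\ \mathbb 1[\kappa\ge\tau]\text{ is not PAC-learnable}\}.$$

## 3 Example: The Discounted Threshold Objective

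This section illustrates the definitions. Let $F=\{0,1\}$, let $\frac12\le\gamma<1$, and let $\xi(w)=\sum_{t\ge0}\gamma^tw_t$. This objective has rate $\gamma^H/(1-\gamma)$, and its range is $[0,B]$ with $B=1/(1-\gamma)$.

Every threshold with $0<\tau\le B$ is discontinuous. Otherwise the set $\{\xi<\tau\}$ would be compact, although its image $[0,\tau)$ is not. The continuity condition therefore covers none of these thresholds.

The target $B$ requires reward $1$ at every step. This is a safety objective, which is not PAC-learnable (Yang, Littman, and Carbin 2022). Thus $U(\xi)$ is nonempty. Corollary 3 will show that it has Hausdorff dimension zero.

## 4 Condition for PAC-Learnability of Thresholds

This section states the main results, proves the upper bounds, and then constructs objectives that attain them.

### 4.1 The Integral Test

**Theorem 1.** *Fix $S$, $A$, and a rate $v$, and let*
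$$\Sigma(v)=\sum_{H\ge1}H^{-3/2}\,v_H^{-1/D}.$$

*(a) If $\Sigma(v)=\infty$ and $Hv_H$ is nonincreasing, then $U(\kappa)$ has Lebesgue measure zero for every objective $\kappa$ with rate $v$.*

*(b) If $\Sigma(v)<\infty$, then there is an objective $\kappa$ with rate $v$ whose range is a nondegenerate interval, almost all of which lies in $U(\kappa)$. If $v$ is a computable sequence of rationals, $\kappa$ can be taken computable.*

For rates of order $H^{-D/2}(\log H)^\beta$, the series diverges exactly when $\beta\le D$. With two states and two actions, for instance, the rate $(\log H)^4/H^2$ makes almost every target learnable. The rate $(\log H)^{4.01}/H^2$ allows almost every target in the range to be unlearnable.

**Theorem 2.** *Fix $S$, $A$, and a rate $v$ with exponent $\alpha$. Among objectives $\kappa$ with rate $v$, the maximum Hausdorff dimension of $U(\kappa)$ is*
$$\min\Big\{1,\ \frac{D}{2\alpha}\Big\}.$$

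Here $D/0=\infty$ and $D/\infty=0$. An environment-generic objective must handle arbitrarily large $D$, which gives a dichotomy.

**Corollary 3.** *If $\alpha(v)=\infty$, then $U(\xi)$ has Hausdorff dimension zero for every environment-generic objective $\xi$ with rate $v$. If $\alpha(v)<\infty$, then some such $\xi$, with finitely many features, has as its range a nondegenerate interval, almost all of which lies in $U(\xi)$.*

### 4.2 Unlearnable Targets are Critical Values

**Coordinates.** The square roots of the entries of $P(\cdot\mid s,a)$ form a nonnegative unit vector. Spherical coordinates map $[0,\pi/2]^{|S|-1}$ onto the set of such vectors. This map is $1$-Lipschitz, since its partial derivatives are orthogonal and have norm at most one. Applying it to every pair $(s,a)$ writes every MDP as $\mathcal M_\theta$ with $\theta\in\Theta=[0,\pi/2]^D$.

Fix an objective $\kappa$ with rate $v$. Let $f_\theta(x)$ be the supremum over policies of the probability that $\kappa\ge x$ in $\mathcal M_\theta$. It is nonincreasing in $x$.

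**Lemma 4.** *For all $\theta,\theta'\in\Theta$, $x\in\mathbb R$, and $H\ge1$,*
$$f_\theta(x)\le f_{\theta'}(x-v_H)+\sqrt H\,\|\theta-\theta'\|_2 .$$

*Proof.* Let $r=\|\theta-\theta'\|_2$. We may assume $r\le1$. For each pair $(s,a)$, the two transition distributions have Hellinger affinity
$$\sum_{s'}\sqrt{P_\theta(s'\mid s,a)\,P_{\theta'}(s'\mid s,a)}\ \ge\ 1-r^2/2 .$$

Fix a policy. Summing out one step at a time shows that the two laws of the length-$H$ prefix have affinity $q\ge(1-r^2/2)^H\ge1-Hr^2/2$. Their total variation distance is at most $\sqrt{2(1-q)}\le r\sqrt H$.

Consider the event that the length-$H$ prefix has some extension with score at least $x$. It depends only on that prefix, contains $\{\kappa\ge x\}$, and is contained in $\{\kappa\ge x-v_H\}$. Compare its probability in the two MDPs and take the supremum over policies. ∎

**Truncation.** Suppose that a target $\tau$ satisfies
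$$f_\theta(\tau)-f_\theta(\tau+v_H)\le3\epsilon\qquad\text{for all }\theta\in\Theta. \tag{1}$$
Let $\tilde\kappa(w)=1$ if every path with the same length-$H$ prefix as $w$ has score at least $\tau$, and let $\tilde\kappa(w)=0$ otherwise. Then
$$\mathbb 1[\kappa\ge\tau+v_H]\le\tilde\kappa\le\mathbb 1[\kappa\ge\tau].$$
Hence, in every MDP, an $\epsilon'$-optimal policy for $\tilde\kappa$ is $(\epsilon'+3\epsilon)$-optimal for the threshold. The objective $\tilde\kappa$ has a finite horizon, so it is PAC-learnable (Yang, Littman, and Carbin 2023; see also Lemma 10). Thus $\tau$ is learnable if for every $\epsilon>0$ some $H$ satisfies (1).

**Lemma 5.** *The set $U(\kappa)$ is covered by countably many sets $h(K)$, where $K\subseteq\Theta$ and $h:K\to\mathbb R$ have the following property. For some $\eta>0$, all $\theta,\theta'\in K$, and all $H\ge1$,*
$$\|\theta-\theta'\|_2\le\eta/\sqrt H\quad\Longrightarrow\quad|h(\theta)-h(\theta')|\le v_H . \tag{2}$$

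*Proof.* Suppose first that every $f_\theta$ is continuous at $\tau$, and fix $\epsilon>0$. For each $\theta$, choose $H$ with $f_\theta(\tau-v_H)-f_\theta(\tau+2v_H)\le\epsilon$. Applying Lemma 4 in both directions gives
$$f_{\theta'}(\tau)-f_{\theta'}(\tau+v_H)\le3\epsilon\qquad\text{whenever }\|\theta-\theta'\|_2<\epsilon/\sqrt H .$$
The inequality on the left persists when $v_H$ is replaced by a later term of $v$. Finitely many of these balls cover $\Theta$, so (1) holds for some $H$. Thus $\tau$ is learnable.

It follows that each $\tau\in U(\kappa)$ is a jump of some $f_\theta$. For rationals $a<b$, let $K$ be the set of $\theta$ for which some $\tau$ satisfies
$$f_\theta(\tau+)<a<b<f_\theta(\tau-).$$
This $\tau$ is unique by monotonicity; call it $h(\theta)$. As $a$ and $b$ vary, the sets $h(K)$ cover $U(\kappa)$.

Take $\eta=b-a$. If (2) fails, then, after possibly exchanging $\theta$ and $\theta'$, there is an $x$ with $h(\theta')+v_H<x<h(\theta)$. Lemma 4 gives the contradiction
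$$b<f_\theta(x)\le f_{\theta'}(x-v_H)+\eta<b .\qquad∎$$

### 4.3 Divergence Implies PAC-learnability

The remaining step is a statement about real functions. We write $|\cdot|$ for Lebesgue measure.

**Lemma 6.** *Let $D\ge2$, let $K\subset\mathbb R^D$ be bounded, and let $h:K\to\mathbb R$. Let $\eta>0$, and let $\Delta_0,\Delta_1,\ldots$ be positive with $\Delta_{j+1}\le\Delta_j/4$. Suppose that, for all $p,p'\in K$ and $j\ge0$,*
$$\|p-p'\|_2\le\eta2^{-j}\quad\Longrightarrow\quad|h(p)-h(p')|\le\Delta_j .$$
*If $\sum_j2^{-j}\Delta_j^{-1/D}=\infty$, then $h(K)$ has measure zero.*

Points of $K$ with different values must be kept apart by gaps. An isoperimetric inequality bounds from below the volume of the gaps at each scale. A concave potential adds up these costs, even when $K$ is very unevenly spread.

*Proof.* Dilate $K$ so that $\eta=25\sqrt D$. Round each $\Delta_j$ up to a power of two, which preserves the hypotheses. Note that $h(K)$ is bounded. Below, $c$ and $C$ denote positive constants that depend only on $D$.

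Let $\mathcal D_j$ be the partition of $\mathbb R$ into half-open dyadic intervals of length $\Delta_j$. The *core* $I^\circ$ of such an interval $I$ is what remains after removing its first and last eighth. Call $I$ *occupied* if its core meets $h(K)$, and let $L_j$ be the total length of the occupied intervals of $\mathcal D_j$. We will prove
$$\sum_{j\ge0}L_j\,2^{-j}\Delta_j^{-1/D}<\infty . \tag{3}$$

To see that this suffices, let $E$ be the closure of $h(K)$, and let $E_j$ be the union of the intervals of $\mathcal D_j$ that meet $E$. The bounded sets $E_j$ decrease to $E$. Up to a null set, the core of an unoccupied interval misses $E$. Hence
$$L_j\ge|E_j|-\tfrac43|E_j\setminus E|\longrightarrow|E| .$$
Divergence of the series and (3) then force $|E|=0$.

*Step 1: Masses.* Fix $J$. Choose a finite nonempty set $K_0\subseteq K$ whose image meets the core of every occupied interval in $\mathcal D_0,\ldots,\mathcal D_J$.

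We use the Whitney decomposition (Stein 1970, Chapter VI). It writes $\mathbb R^D\setminus K_0$ as a union of closed dyadic cubes $Q$ with disjoint interiors, such that
$$\operatorname{diam}Q\le\operatorname{dist}(Q,K_0)\le4\operatorname{diam}Q ,$$
and such that the sides of touching cubes differ by a factor of at most four. A cube has *level* $k$ if its side is $2^{-k}$.

For each cube, choose a nearest point $p_Q\in K_0$ and put $y_Q=h(p_Q)$. Every point of $Q$ is within $5\operatorname{diam}Q$ of $p_Q$. If $Q$ has level $k\ge0$ and touches $Q'$, then $\|p_Q-p_{Q'}\|_2\le25\sqrt D\,2^{-k}$, and so
$$|y_Q-y_{Q'}|\le\Delta_k . \tag{4}$$

For $X\subseteq\mathbb R$, let $m_j(X)$ be the total volume of the cubes with level at least $j$ and $y_Q\in X$. Put
$$b_j(X)=\sum_{i\ge0}2^{-i}m_{j+i}(X).$$
These are finite measures that decrease with $j$, and $m_j\le b_j\le2m_j$.

Let $I\in\mathcal D_j$ be occupied, with $j\le J$, and pick $p\in K_0$ with $h(p)\in I^\circ$. A cube that meets the ball of radius $2^{-j-2}$ about $p$ has diameter at most $2^{-j-2}$. It therefore has level at least $j$ and satisfies $\|p_Q-p\|_2\le6\cdot2^{-j-2}$. So $|y_Q-h(p)|\le\Delta_{j+2}\le\Delta_j/16$, which puts $y_Q$ in $I$. These cubes cover the ball except for points of $K_0$, and hence
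$$b_j(I)^{1/D}\ge c\,2^{-j}. \tag{5}$$

*Step 2: Isoperimetry.* We claim that every $I\in\mathcal D_j$ satisfies
$$b_j(I)-b_{j+1}(I)\ge c\,2^{-j}\,b_j(I^\circ)^{1-1/D}. \tag{6}$$

Let $\chi(y)=\min\{1,\,8\operatorname{dist}(y,\mathbb R\setminus I)/\Delta_j\}$. This function is $1$ on $I^\circ$ and $0$ outside $I$. Define $g$ to be $\chi(y_Q)$ on each cube $Q$ of level at least $j$, and zero on the other cubes.

The function $g$ has compact support and is almost everywhere constant near each point of $K_0$. So it is piecewise constant with finitely many pieces. Its total variation $\operatorname{TV}(g)$ is the sum, over touching cubes, of the jump between them times the area of their common face.

Every nonzero jump involves a cube $Q$ with some level $k\ge j$ and $y_Q\in I$. Charge the jump to that cube. Its size is at most $8\cdot4^{j-k}$. For $k\le j+1$ this holds because $0\le g\le1$. For $k\ge j+2$ the other cube also has level at least $j$, so (4) bounds the jump by $8\Delta_k/\Delta_j$.

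The surface area of $Q$ is $2D\,2^k|Q|$. Therefore
$$\operatorname{TV}(g)\le16D\,2^j\sum_{k\ge j}2^{j-k}\big(m_k(I)-m_{k+1}(I)\big)=16D\,2^j\big(b_j(I)-b_{j+1}(I)\big).$$
The Sobolev inequality for compactly supported functions of bounded variation states that $\|g\|_{D/(D-1)}\le C\operatorname{TV}(g)$ (Evans and Gariepy 1992, Section 5.6). Since $g=1$ on a set of volume at least $m_j(I^\circ)\ge b_j(I^\circ)/2$, inequality (6) follows.

*Step 3: The potential.* Define
$$\phi_j(X)=|X|^{1-1/D}\,b_j(X)^{1/D},\qquad\Phi_j=\sum_{I\in\mathcal D_j}\phi_j(I).$$
For $I\in\mathcal D_j$, let $\psi(I)$ be the sum of $\phi_{j+2}$ over the intervals of $\mathcal D_{j+2}$ inside $I$. Hölder's inequality gives $\psi(I)\le\phi_{j+1}(I)\le\phi_j(I)$. We claim that, if $I$ is occupied and $j\le J$, then
$$\phi_j(I)-\psi(I)\ge c\,2^{-j}\Delta_j^{1-1/D}. \tag{7}$$

Put $t=b_j(I^\circ)/b_j(I)$. If $t\ge\frac12$, then concavity and (6) give
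$$b_j(I)^{1/D}-b_{j+1}(I)^{1/D}\ \ge\ \frac{b_j(I)-b_{j+1}(I)}{D\,b_j(I)^{1-1/D}}\ \ge\ c\,2^{-j},$$
which implies (7).

Suppose that $t<\frac12$. Both $I^\circ$ and $I\setminus I^\circ$ are unions of intervals of $\mathcal D_{j+2}$. Applying Hölder's inequality to each gives
$$\psi(I)\le\phi_j(I)\Big[(\tfrac34)^{1-1/D}t^{1/D}+(\tfrac14)^{1-1/D}(1-t)^{1/D}\Big].$$
The bracket is strictly concave in $t$, with maximum $1$ at $t=\frac34$. So it is at most $1-c$ on $[0,\frac12]$. Now (5) implies (7).

Summing over intervals and over $j\le J$, we obtain
$$c\sum_{j=0}^JL_j\,2^{-j}\Delta_j^{-1/D}\le\sum_{j=0}^J(\Phi_j-\Phi_{j+2})\le\Phi_0+\Phi_1 .$$
The right side is bounded independently of $J$ and $K_0$. Indeed, all cubes of nonnegative level lie within $5\sqrt D$ of $K$, and only finitely many intervals of $\mathcal D_0$ and $\mathcal D_1$ meet $h(K)$. This proves (3). ∎

*Proof of Theorem 1(a).* Put $\Delta_j=v_{4^j}$. Since $Hv_H$ is nonincreasing, $\Delta_{j+1}\le\Delta_j/4$. The terms of $\Sigma(v)$ with $4^{j-1}<H\le4^j$ sum to at most $8\cdot2^{-j}\Delta_j^{-1/D}$. Hence $\sum_j2^{-j}\Delta_j^{-1/D}=\infty$. By (2), Lemma 6 applies to each of the countably many sets in Lemma 5. ∎

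### 4.4 Convergence Admits Unlearnable Thresholds

One construction gives both lower bounds. Its parameters are positive lengths $\lambda_0,\lambda_1,\ldots$ and integer deadlines $t_1\le t_2\le\cdots$ such that, for all $j\ge1$,
$$\lambda_j\le2^{-D}\lambda_{j-1},\qquad\lambda_{j-1}\le v_{t_j},\qquad\sum_{i\ge1}\frac{2^i}{\sqrt{t_i}}\le\frac1{D+2}. \tag{8}$$
The last condition implies $t_j\ge4j(D+2)$.

**Digits.** A *digit* is a vector $d\in\{0,1\}^D$. Let $\langle d\rangle\in\{0,\ldots,2^D-1\}$ be the number it represents in binary. For a finite or infinite string of digits $z=z_1z_2\cdots$, put
$$y(z)=\sum_j\langle z_j\rangle\lambda_j,\qquad p(z)=\sum_jz_j2^{-j}\in[0,1]^D .$$
A string of length $j$ names an interval and a cube:
$$I(z)=[y(z),\,y(z)+\lambda_j],\qquad Q(z)=p(z)+[0,2^{-j}]^D .$$
Extending a string shrinks both. Distinct strings of equal length name intervals with disjoint interiors, and likewise cubes. This is the classical digit interleaving behind space-filling curves.

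**Lemma 7.** *Under (8), there is an objective $\kappa$ with rate $v$ and values in $[0,\lambda_0]$ with two properties. Its range contains $y(z)$ for every infinite string $z$. If the digits of $z$ are independent and uniform, then $y(z)\in U(\kappa)$ almost surely.*

The objective offers the agent one choice. It may take a gamble, or it may accept a score that spells out the environment's transition probabilities. The right choice then depends on arbitrarily late digits of those probabilities. As in Cover (1973), we only need to recover the parameter outside a null set.

*Proof.* Write $S=\{0,\ldots,|S|-1\}$ and $A=\{0,\ldots,|A|-1\}$. Here $c$ and $C$ depend only on $|S|$ and $|A|$.

*Step 1: The environments.* Index the coordinates of $p\in[0,1]^D$ by the triples $(s,a,s')$ with $s'\ne0$. Define $\mathcal M(p)$ by
$$P(s'\mid s,a)=\frac{2+p_{s,a,s'}}{5(|S|-1)}\qquad(s'\ne0).$$
Then $P(0\mid s,a)\in[\frac25,\frac35]$, and every transition has probability at least $2/(5|S|)$.

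The *schedule* is the rule $a_t=t\bmod|A|$. Given $T\le t_j/4$, let $N_{s,a}$ count the times $T<t<t_j-1$ at which $(s,a)$ occurs. Let $N_{s,a,s'}$ count those that are followed by $s'$. Define an estimate $\hat p_j$ with coordinates
$$5(|S|-1)\,\frac{N_{s,a,s'}}{\max\{1,N_{s,a}\}}-2 .$$

Suppose that the agent follows the schedule after time $T$. Then, conditionally on any history through time $T$,
$$\Pr\big(\|\hat p_j-p\|_\infty\ge x\big)\le Ce^{-ct_jx^2}\qquad(0\le x\le1). \tag{9}$$
To see this, note that whenever $a$ is scheduled, the state is $s$ with conditional probability at least $2/(5|S|)$. By Azuma's inequality, $N_{s,a}\ge ct_j$ except with probability $Ce^{-ct_j}$. Also, $N_{s,a,s'}-P(s'\mid s,a)N_{s,a}$ is a sum of at most $t_j$ martingale differences bounded by one. A second use of Azuma's inequality and a union bound give (9).

*Step 2: The objective.* Listing 1 reads a path and builds a digit string. If it returns, the returned number is the score. If it runs forever, it builds an infinite string $z$, and the score is $y(z)$.

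```
# The path is (s[0], a[0]), (s[1], a[1]), ...
# coin(t) = 1 if s[t] == 0 else 0
z, T = [], 0
while True:                                 # selection
    z.append((coin(T+1), ..., coin(T+D)))
    T += D + 1
    if coin(T): break
if a[T] == 0:                               # gamble
    return max(I(z)) if coin(T+1) else min(I(z))
while True:                                 # estimation
    j = len(z) + 1
    if a[t] != t % |A| for some T < t < t_j:
        return min(I(z))
    z.append(first digit d minimizing dist(p_hat_j, Q(z + [d])))
```
*Listing 1: The objective of Lemma 7.*

The first $t_j$ steps determine either the score or the first $j$ digits. In both cases they confine the score to an interval of length $\lambda_j$. Given $H$, take the least $j\ge1$ with $H<t_j$. Paths that share $H$ steps then have scores within $\lambda_{j-1}\le v_{t_j}\le v_H$. So $\kappa$ has rate $v$. Paths on which selection never ends attain every value $y(z)$.

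*Step 3: Almost every string can be decoded.* For an infinite string $z$, let $r_j(z)$ be the $\ell_\infty$-distance from $p(z)$ to the boundary of $Q(z_1\cdots z_j)$. With the constants of (9), put
$$e_j(z)=C\exp\big(-ct_jr_j(z)^2\big).$$
If the first $j-1$ digits are correct and $\|\hat p_j-p(z)\|_\infty<r_j(z)$, then the estimation loop chooses $z_j$.

For uniform $z$, the point $p(z)$ is uniform in the unit cube, so $\Pr(r_j\le x)\le2D\,2^jx$. Integrating gives $\mathbb E\,e_j=O(2^j/\sqrt{t_j})$. By (8), $\sum_je_j(z)$ is almost surely finite. Hence almost every $z$ lies in one of the sets
$$Z_i=\Big\{z:\ \sum_{j>i}e_j(z)\le\tfrac1{10}\Big\},\qquad i\ge1 .$$

For each $i$ and each finite string, discard the members of $Z_i$ that minimize $y$ among the members extending that string. This discards a null set, because there are countably many such minimum values and the law of $y(z)$ has no atoms. Every remaining $z\in Z_i$ has the following property:

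> For every $J$, some $z'\in Z_i$ shares its first $J$ digits with $z$ and has $y(z')<y(z)$.

*Step 4: The target $\tau=y(z)$ is unlearnable.* Fix such $z$ and $i$. Take any $J\ge i$ and a corresponding $z'$. Put
$$\mathcal M=\mathcal M(p(z)),\qquad\mathcal M'=\mathcal M(p(z')).$$
Their transition distributions differ by at most $2^{-J}$ in total variation.

Let $W$ be the event that selection ends at time $T=i(D+1)$ with the digits $z_1\cdots z_i$. This event prescribes $T$ coins. In either MDP and under any policy, it has probability at least $\rho=(2/5)^T$.

The interval $I(z_1\cdots z_i)$ contains both $y(z')$ and $\tau$. So its left endpoint is below $\tau$, and its right endpoint is at least $\tau$. After any history in $W$, the following hold.

- In both MDPs, the gamble reaches $\tau$ with probability between $\frac25$ and $\frac35$.
- In $\mathcal M$, declining the gamble and following the schedule gives score $\tau$ with probability at least $\frac9{10}$.
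- In $\mathcal M'$, declining the gamble reaches $\tau$ with probability at most $\frac1{10}$, whatever the agent does later.

For the last item, observe that the score is at most $y(z')$ unless the estimation loop appends a digit that differs from $z'$. If digit $j$ is the first to differ, then the schedule was obeyed for $T<t<t_j$ and $\hat p_j$ erred by at least $r_j(z')$. A prefix that obeys the schedule is no more likely under any policy than under the schedule itself. So this event has probability at most $e_j(z')$, and these bounds sum to at most $\frac1{10}$.

Thus, on $W$, gambling loses at least $\frac3{10}$ against the optimal continuation in $\mathcal M$. Declining loses at least $\frac3{10}$ in $\mathcal M'$. Put $\epsilon=\rho/10$. A policy that is $\epsilon$-optimal in both MDPs must satisfy
$$\Pr\nolimits_{\mathcal M}(W,\text{ gamble})\le\rho/3,\qquad\Pr\nolimits_{\mathcal M'}(W,\text{ decline})\le\rho/3 .$$
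These imply $\rho\le\Pr_{\mathcal M}(W)\le2\rho/3+T2^{-J}$, which fails for large $J$. For such $J$, the two MDPs have no common $\epsilon$-optimal policy.

If a learner takes $N$ samples, its runs in the two MDPs can be coupled to agree except with probability $N2^{-J}$. Success with probability $\frac23$ in both therefore requires $N\ge2^J/3$. Since $\epsilon$ does not depend on $J$, no $N$ suffices. ∎

*Proof of Theorem 1(b).* Take a rational $0<\lambda_0\le v_1$, and set
$$\lambda_j=2^{-Dj}\lambda_0,\qquad t_j=\max\{H:\ v_H\ge\lambda_{j-1}\}.$$
The first two conditions of (8) hold. For the third, note that $t^{-1/2}\le\sum_{H>t}H^{-3/2}$ for integers $t\ge1$. Also, $t_j<H$ exactly when $2^{j-1}<(\lambda_0/v_H)^{1/D}$. Therefore
$$\sum_j\frac{2^j}{\sqrt{t_j}}\ \le\ \sum_HH^{-3/2}\sum_{j:\,t_j<H}2^j\ \le\ 4\lambda_0^{1/D}\,\Sigma(v).$$
This is at most $1/(D+2)$ when $\lambda_0$ is small.

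With these lengths, $y$ maps onto $[0,\lambda_0]$, and $y(z)$ is uniform there when $z$ is uniform. Lemma 7 gives the claim. If $v$ is a computable sequence of rationals, then the deadlines are computable, and Listing 1 computes the score to any requested precision. ∎

### 4.5 The Dimension of the Unlearnable Targets

*Proof of Theorem 2.* For the upper bound, we may assume $\alpha>0$. Cover $\Theta$ by $O(H^{D/2})$ sets of diameter at most $\eta/\sqrt H$. By (2), each set $h(K)$ in Lemma 5 is covered by $O(H^{D/2})$ sets of diameter at most $v_H$. If $s>D/(2\alpha)$, then $\liminf_HH^{D/2}v_H^s=0$. So each $h(K)$, and hence $U(\kappa)$, has dimension at most $s$.

For the lower bound, we may assume $\alpha<\infty$. The following parameters satisfy (8):
$$t_j=\big(2(D+2)\,j^2\,2^j\big)^2,\qquad\lambda_0=v_{t_1},\qquad\lambda_j=\min\{2^{-D}\lambda_{j-1},\ v_{t_{j+1}}\}.$$
Fix $\beta>\max\{D,2\alpha\}$. By the definition of $\alpha$, there is a $c>0$ with $v_{t_{j+1}}\ge c2^{-\beta j}$ for all $j\ge0$. Induction gives $\lambda_j\ge c2^{-\beta j}$.

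Let $\mu$ be the law of $y(z)$ for uniform $z$. An interval of length $r\in(\lambda_{j+1},\lambda_j]$ meets at most three of the intervals named by strings of length $j$. Its $\mu$-measure is therefore at most $3\cdot2^{-Dj}=O(r^{D/\beta})$.

For the objective of Lemma 7, $U(\kappa)$ has full $\mu$-measure. So for every cover of $U(\kappa)$ by short intervals of lengths $r_1,r_2,\ldots$, the sum $\sum_ir_i^{D/\beta}$ is bounded below by a positive constant. The dimension is thus at least $D/\beta$. Let $\beta$ decrease to $\max\{D,2\alpha\}$. ∎

*Proof of Corollary 3.* Up to renaming, there are countably many choices of states, actions, initial state, and labeling. The set $U(\xi)$ is the union of the sets $U(\kappa)$ over the induced objectives. If $\alpha=\infty$, each has dimension zero by Theorem 2, and so does the union.

If $\alpha<\infty$, choose $S$ and $A$ with $D>2\alpha$. Then $\Sigma(v)<\infty$. Take the objective of Theorem 1(b), with $F=S\times A$. The identity labeling shows that its unlearnable targets remain unlearnable. ∎

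## 5 Theorem Applications

This section treats objectives with exponential rates. For these, almost every target is learnable with few samples.

### 5.1 Polynomial Sample Complexity

**Proposition 8.** *Let $F$ be finite, and let $\xi:F^\omega\to\mathbb R$ have rate $v_H=Ce^{-cH}$ for some $C,c>0$. For almost every $\tau$, the objective $\mathbb 1[\xi\ge\tau]$ is PAC-learnable, under every labeling, with a number of samples polynomial in $|S|$, $|A|$, $1/\epsilon$, and $\log(1/\delta)$. The degree of the polynomial is an absolute constant.*

*Proof.* For an integer $m\ge2$, take $H=m^4$ and accuracy $1/m$ in (1). Let $E_m$ be the set of targets at which (1) fails for some labeled environment with at most $m$ states and $m$ actions.

Fix the states, actions, initial state, and labeling. There are at most $m^3|F|^{m^2}$ choices. Since $D\le m^3$, a grid of at most $(3m^{9/2})^{m^3}$ points comes within $1/(m\sqrt H)$ of every point of $\Theta$. If (1) fails at $\tau$, Lemma 4 gives a grid point $\theta$ with
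$$f_\theta(\tau-v_H)-f_\theta(\tau+2v_H)>1/m .$$
The left side is nonnegative and integrates to $3v_H$ over $\tau$. So, for each grid point, these targets have measure at most $3mv_H$.

The outer measure of $E_m$ is therefore at most $\exp\big(O(m^3\log m)-cm^4\big)$, which is summable. By the Borel–Cantelli lemma, almost every $\tau$ avoids $E_m$ for all $m\ge m_0(\tau)$.

For such a target, take $m=\max\{m_0(\tau),|S|,|A|,\lceil5/\epsilon\rceil\}$. Lemma 10 in the appendix finds a $(2/m)$-optimal policy for the truncation at horizon $m^4$ with polynomially many samples. This policy is $(5/m)$-optimal for the threshold. ∎

### 5.2 Reward Machines and Temporal Logic

We use the definitions of the following objectives given by Yang, Littman, and Carbin (2023). All discount factors and expiration probabilities lie in $(0,1)$.

**Proposition 9.** *Let $\xi$ be a simple reward-machine objective, the LTL-in-the-limit objective of Bozkurt et al. (2020), or a geometric LTL objective (Littman et al. 2017). Then $U(\xi)$ has Hausdorff dimension zero, and almost every target is learnable with polynomially many samples.*

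*Proof.* By Corollary 3 and Proposition 8, it suffices to exhibit an exponential rate.

A simple reward machine gives a discounted sum of bounded rewards, each determined by the path so far. It has rate $O(\gamma^H)$.

The objective of Bozkurt et al. is a maximum of sums, one for each sequence of automaton choices. In each sum, term $i$ is at most $\max\{\gamma_1,\gamma_2\}^{i-1}$ and depends on at most the first $i+1$ letters. These sums share an exponential rate, and taking their maximum preserves it.

A geometric LTL objective is the probability that a formula holds when its always, eventually, and until operators expire at random. Suppose that the formula contains $d$ next operators. Fix an outcome in which all expiration events fire at each of the times $t,\ldots,t+d$.

We claim that a subformula with at most $e\le d$ next operators, evaluated at a position at most $t+d-e$, depends only on the letters through time $t+d$. This follows by induction on the subformula. Atoms and Boolean connectives are immediate. A next operator advances the position by one and lowers $e$ by one. An expiring operator consults its arguments only through time $t+d-e$, when its event fires.

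Let $q$ be the product of the expiration probabilities. The probability that the first $H$ steps contain no such block is at most $(1-q^{d+1})^{\lfloor H/(d+1)\rfloor}$. This bounds the difference in score between two paths that share $H$ steps. ∎

## 6 Conclusion

Continuity of an objective guarantees that its expected score can be optimized from samples. Whether the same is guaranteed for almost every threshold depends on the modulus of continuity and the number of unknown transition probabilities, through the series $\sum_HH^{-3/2}v_H^{-1/D}$.

**Existing Objectives.** By Section 3 and Proposition 8, almost every target of a classical objective is learnable with polynomially many samples, although its threshold is discontinuous. So the continuity condition does not cover all learnable objectives in the literature. In the other direction, Theorem 1(b) shows that computability of an objective does not make even a positive fraction of the targets in its range learnable.

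**Remaining Questions.** Our positive results concern samples rather than computation, and they do not certify any particular target. We also do not know the exact test for irregular rates, where $Hv_H$ is not monotone. Theorem 2 and Corollary 3 do not need that assumption.

## Appendix: Learning a Finite-Horizon Objective

This appendix records the standard exploration argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002), in the form that Proposition 8 uses.

**Lemma 10.** *Suppose that an objective has values in $[0,1]$ and depends only on the first $H$ steps. Then a $2\epsilon$-optimal policy can be found with probability at least $1-\delta$ from a number of samples polynomial in $|S|$, $|A|$, $H$, $1/\epsilon$, and $\log(1/\delta)$.*

*Proof.* Put
$$n=\Big\lceil8(H/\epsilon)^2\big(|S|+\ln(2|S||A|/\delta)\big)\Big\rceil .$$
Call a pair $(s,a)$ *known* once it has been sampled $n$ times. The *model* uses the empirical distribution of the first $n$ successors at each known pair, and a self-loop at every other pair.

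Call the model *accurate* if its distribution at each known pair is within $\epsilon/(4H)$ of the true one in total variation. By Hoeffding's inequality and a union bound over pairs and subsets of $S$, the model is always accurate except with probability $\delta/2$.

In each round, the learner computes a policy that maximizes the model's probability of using an unknown pair within $H$ steps. If this probability is at most $\epsilon/2$, it stops. Otherwise it runs the policy for $H$ steps and resets.

Under any policy, an accurate model can be coupled with the environment so that their first $H$ steps agree up to and including the first unknown pair, except with probability $\epsilon/4$. This has two consequences while the model is accurate.

First, each round in which the learner does not stop samples an unknown pair with conditional probability at least $\epsilon/4$. There are at most $n|S||A|$ such samples. Cap the number of rounds at
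$$\Big\lceil\tfrac8\epsilon\big(n|S||A|+1+4\ln(2/\delta)\big)\Big\rceil .$$
By a Chernoff bound, the probability of reaching the cap with an accurate model and without stopping is at most $\delta/2$.

Second, when the learner stops, the laws of the first $H$ steps in the model and in the environment are within $3\epsilon/4$ in total variation, under every policy. An optimal policy for the objective in the model is therefore $2\epsilon$-optimal in the environment. ∎
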